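# THE COMMON VALUES OF SYMMETRIC DUAL MULTIOBJECTIVE FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak duality for Weir's symmetric pair requires the two programs to use the same weights. We study the values at which the programs meet as the weights vary, for $k$ ratios with $C^2$ convex–concave data on open convex domains. Where Weir's Hessian condition holds, these values have Hausdorff dimension at most $\min\{k,3(k-1)/2\}$. The bound is attained, and the values can fill an open set exactly when $k\ge4$. Without the Hessian condition the threshold is $k\ge3$, for any finite order of smoothness, provided the number of variables is unrestricted.

*Mathematics subject classification*: 90 C 29, 90 C 32, 90 C 46, 28 A 78.

## 1. Introduction

Symmetric duality began with Dorn [6] and with Dantzig, Eisenberg and Cottle [5]. It was extended to one ratio by Chandra, Craven and Mond [4], to several objectives by Weir and Mond [15], and to several ratios by Weir [14]. In [14] a primal value and a dual value are compared only when they carry the same weight vector. For each weight, the values at which the two programs meet are then mutually nondominated, and so form a set of dimension at most $k-1$ in $\mathbb R^k$.

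We ask how much of this survives when the weights differ. Weak duality holds locally with an error linear in the difference of the weights, and the error is quadratic under the Hessian condition of [14, Theorem 2]. Our main results are two examples. They show that neither exponent can be increased, and that every vector of an open set can be a common value. For the data described in Section 2, the least $k$ for which this happens is as follows.

| | all common points | points satisfying the Hessian condition |
|---|---|---|
| ratios [14] | 3 | 4 |
| denominators equal to 1 [15] | 3 | no such $k$ |

Below each threshold the values have measure zero, whatever the number of variables.

The closest earlier work concerns critical values. Sard's theorem [13] and its dimension form [8, 3.4.3] apply here, but the smoothness they require grows with the number of variables. Our upper bounds do not depend on that number, and the borderline case is related to the results of Bates [2] and of Pavlica and Zajíček [12]. The first example uses a function of Whitney's type [16], assembled as in Grinberg [9]. The denominators spread its critical values along a hypersurface.

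The second example is related to Buczolich's $C^1$ function whose tangent planes fill an open set [3]. Here such behaviour must come from the saddle points of a convex–concave problem of high smoothness in finitely many variables. The construction was suggested by vertical curves in the Heisenberg group [1].

## 2. Notation and preliminaries

Vector inequalities $\geqq$ and $>$ are componentwise, $e=(1,\dots,1)^t$, $|\cdot|$ is the Euclidean norm, and $\dim$ is Hausdorff dimension. A function of $(x,y)$ is *convex–concave* if it is convex in $x$ and concave in $y$.

Let $k\ge2$, and let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be open and convex. The *data* are positive $C^2$ functions $n_i,d_i$ on $U\times V$, $i=1,\dots,k$, with $n_i$ and $-d_i$ convex–concave. In [14] the functions are defined on the whole space and positivity is imposed on the feasible regions. We confine the variables to $U\times V$ instead. In our examples $U$ and $V$ are bounded, and the data are bounded above and away from zero.

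Put
$$L(x,y;\omega,q)=\sum_{i=1}^k\omega_i\bigl(n_i(x,y)-q_id_i(x,y)\bigr).$$
Derivatives in $x$ and $y$ are taken with $\omega$ and $q$ fixed. The pair for which duality is proved in [14] is the following.

**Primal (FP′).** Minimize $q$ subject to $q_i=n_i(x,y)/d_i(x,y)$ and
$$\nabla_yL(x,y;\omega,q)\leqq0,\quad y^t\nabla_yL(x,y;\omega,q)\ge0,\quad \omega>0,\ \omega^te=1,\ x\geqq0.$$

**Dual (FD′).** Maximize $p$ subject to $p_i=n_i(u,v)/d_i(u,v)$ and
$$\nabla_xL(u,v;\omega,p)\geqq0,\quad u^t\nabla_xL(u,v;\omega,p)\le0,\quad \omega>0,\ \omega^te=1,\ v\geqq0.$$

A *common point* is a triple $(x,y,\omega)$ feasible for both programs. By [14, Theorem 1] it is efficient for both when its weight is held fixed. Its objective vector $q$ is a *common value*. The two nondegeneracy hypotheses of [14, Theorem 2] are:

(H) $\nabla_{yy}L$ is definite, which for our data means negative definite;

(I) the vectors $\nabla_yn_i-q_i\nabla_yd_i$, $i=1,\dots,k$, are linearly independent.

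Let $S$ be the set of all common values, and $S_H$ the set of values of common points satisfying (H). Both sets are $\sigma$-compact.

We use the mass distribution principle and two further facts from [7, Chapters 4 and 7]. First, $\dim(J\times A)\ge a+\dim A$ when $J$ is a cube in $\mathbb R^a$. Second, a plane set whose vertical sections over an interval all have dimension at least $\theta>0$ has dimension at least $1+\theta$.

LEMMA 1. *Let $\gamma>0$, and let $K$ be a compact set of common points, any two of which satisfy*
$$\min_i\,(q_i'-q_i)\le C|\omega'-\omega|^\gamma. \tag{1}$$
*Then the values of $K$ have dimension at most $(k-1)(1+1/\gamma)$.*

PROOF. Divide the weights into $O(\varepsilon^{-(k-1)/\gamma})$ cells of diameter at most $\varepsilon^{1/\gamma}$. Divide the projection of the values on $e^\perp$ into $O(\varepsilon^{-(k-1)})$ cells of diameter at most $\varepsilon$. Two points belonging to the same pair of cells have $q'-q=te+O(\varepsilon)$. Applying (1) in both orders gives $t=O(\varepsilon)$. Thus each pair of cells contributes a set of values of diameter $O(\varepsilon)$. ∎

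## 3. Duality with unequal weights

THEOREM 1 (weak duality). *Each common point has a neighbourhood in which any two common points $(x,y,\omega)$ and $(x',y',\omega')$, with values $q$ and $q'$, satisfy*
$$\min_i\,(q_i'-q_i)\le C|\omega'-\omega|\,|y'-y|. \tag{2}$$
*If the given point satisfies* (H), *then* (1) *holds near it with $\gamma=2$.*

PROOF. Take the neighbourhood to be a product of small closed balls. On it $\nabla_{yy}L\preceq-2\mu I$, where $\mu=0$ in general and $\mu>0$ under (H). Primal feasibility of the first point and $y'\geqq0$ give
$$L(x,y';\omega,q)\le-\mu|y'-y|^2.$$
Dual feasibility of the second point, convexity and $x\geqq0$ give $L(x,y';\omega',q')\ge0$. Since $n_i-q_id_i$ vanishes at $(x,y)$,
$$\begin{aligned}\sum_i\omega_i'd_i(x,y')(q_i'-q_i)&=L(x,y';\omega',q)-L(x,y';\omega',q')\\&\le L(x,y';\omega,q)+\sum_i(\omega_i'-\omega_i)(n_i-q_id_i)(x,y')\\&\le-\mu|y'-y|^2+C_1|\omega'-\omega|\,|y'-y|.\end{aligned} \tag{3}$$
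The denominators are locally bounded away from zero, so (2) follows. If $\mu>0$, the last line is at most $C_1^2|\omega'-\omega|^2/(4\mu)$. ∎

THEOREM 2 (upper bounds). (a) *If $k=2$, then $S$ has measure zero.*

(b) *For every $k$, $\dim S_H\le3(k-1)/2$. If $k=3$, then $S_H$ has measure zero.*

PROOF. By countable covering, it suffices to treat the compact set $K$ of common points in one neighbourhood given by Theorem 1. The dimension bound then follows from Lemma 1.

For the other assertions, Fubini's theorem lets us restrict attention to points of $K$ with values on a fixed line $q^0+te$. By (2), $t$ is a Lipschitz function $\tau(\omega)$ on a compact set $B$ of weights. We show that $\tau(B)$ is null.

(a) Identify $B$ with a subset of $[0,1]$ and extend $\tau$ to a Lipschitz function. Split the points under consideration into finitely many sets on which $y$ varies by at most $\varepsilon$. Let $B^1,B^2,\dots$ be their sets of weights. By (2), $|\tau'|\le C'\varepsilon$ at every nonisolated point of $B^j$ where $\tau'$ exists, and hence almost everywhere on $B$. The measure of $\tau(B)$ is therefore at most $\int_B|\tau'|\le C'\varepsilon$, and $\varepsilon$ is arbitrary.

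(b) Now $B$ lies in a plane and $|\tau(\omega')-\tau(\omega)|\le C|\omega'-\omega|^2$. Let $\alpha_j$ be the total area of the closed dyadic squares of side $s=2^{-j}$ that meet $B$. The sequence $\alpha_j$ is nonincreasing. Fix $M=2^h$, and call such a square *full* if each of its $M^2$ subsquares of side $s/M$ meets $B$.

Two points of $B$ in a full square are joined by a chain in $B$ with at most $2M$ steps, each of length at most $\sqrt5\,s/M$. Thus $\tau$ oscillates there by at most $10Cs^2/M$. On any other square it oscillates by at most $2Cs^2$, and these squares have total area at most $M^2(\alpha_j-\alpha_{j+h})$. Hence the measure of $\tau(B)$ is at most
$$10C\alpha_0/M+2CM^2(\alpha_j-\alpha_{j+h}).$$
Let $j\to\infty$ and then $M\to\infty$. ∎

## 4. Examples

THEOREM 3 (sharpness under the Hessian condition). *For every $k\ge2$ there are $C^2$ data, with $n=k-1$ and $m=k$, such that every common point satisfies* (H) *and* (I), *has $\nabla_{xx}L$ positive definite, and*
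$$\dim S=\min\{k,\,3(k-1)/2\}.$$
*If $k\ge4$, the data are of class $C^{k-2}$ and $S$ has nonempty interior.*

PROOF. For $k\le3$ put $r=2$ and $a_j=4^{-j}j^{-5}$. For $k\ge4$ put $r=k-2$ and $a_j=2^{-(k-1)j}$. Consider the Cantor sets
$$E=\Bigl\{1+\sum_{j\ge1}\epsilon_j2^{-j}/j\Bigr\},\qquad A_0=\Bigl\{\sum_{j\ge1}\epsilon_ja_j\Bigr\},\qquad\epsilon_j\in\{0,1\}.$$
Then $E\subset[1,2)$, the set $A_0$ is null, and the gaps of the two sets correspond in order. A gap of level $j$ has length at least $g_j=2^{-j}/(j(j+1))$ in $E$, and at most $a_j$ in $A_0$.

Inside each gap of $E$ place a rescaled copy of a fixed smooth bump, with integral equal to the length of the corresponding gap of $A_0$. The bumps have disjoint supports and $C^{r-1}$ norms $O(a_jg_j^{-r})$, which tend to zero. Their sum is therefore $C^{r-1}$. Its primitive $w$, normalized by $w(1)=0$, is $C^r$ and has $w'=0$ on $E$. Since $A_0$ is null, $w(E)=A_0$.

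The function $W(x)=\sum_{i<k}2^{i-1}w(x_i)$ has zero gradient on $E^{k-1}$, and maps this set onto
$$A=\Bigl\{\sum_jD_ja_j:\ D_j\in\{0,1,\dots,2^{k-1}-1\}\Bigr\}.$$
For $k\ge4$ we have $A=[0,1]$.

For $k\le3$, the inequality $3a_j\le a_{j-1}-a_j$ shows that partial sums with different first $j$ digits are at least $a_j$ apart, and that the tails are at most $a_j$. With independent uniform digits, an interval of length $a_j$ thus has mass at most $3\cdot2^{-(k-1)j}$. Hence $\dim A\ge(k-1)/2$.

Now take $U=(\frac12,2)^{k-1}$, $V=U\times(-1,1)$, and
$$n_i=x_i,\qquad d_i=y_i\qquad(i<k),$$
$$n_k=c+\sum_{i<k}\log(y_i/x_i)+\eta W(x)-\exp y_k,\qquad d_k=1.$$
Choose $\eta>0$ so small that $\nabla_{xx}n_k$ is positive definite, and $c$ so large that $n_k\ge1$. The assumptions of Section 2 then hold. For $i<k$, with $q_i=x_i/y_i$,
$$\frac{\partial L}{\partial x_i}=\omega_i-\frac{\omega_k}{x_i}+\eta\omega_k\frac{\partial W}{\partial x_i},\qquad\frac{\partial L}{\partial y_i}=\frac{\omega_k-\omega_ix_i}{y_i},$$
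while $\partial L/\partial y_k<0$. The common points are therefore given by
$$y_k=0,\qquad\omega_i=\omega_k/x_i\quad(i<k),\qquad\nabla W(x)=0,$$
with $y_1,\dots,y_{k-1}$ free.

At these points $\nabla_{yy}L=-\omega_k\operatorname{diag}(y_1^{-2},\dots,y_{k-1}^{-2},1)$, so (H) holds. The first $k-1$ vectors in (I) are nonzero multiples of the first $k-1$ coordinate vectors, and the last has $k$th component $-1$. So (I) holds too.

For $x\in E^{k-1}$ and any $q_i\in(1,2)$ we may take $y_i=x_i/q_i$. Consequently $S$ contains
$$\Bigl\{\Bigl(q_1,\dots,q_{k-1},\ c-1-\sum_{i<k}\log q_i+\eta t\Bigr):\ q_i\in(1,2),\ t\in A\Bigr\}.$$
This is a diffeomorphic image of $(1,2)^{k-1}\times A$. Together with Theorem 2(b), this proves the assertions. ∎

The next theorem shows that no fixed finite order of smoothness can replace (H).

THEOREM 4 (sharpness without the Hessian condition). *Let $k\ge2$ and $r\ge2$ be integers, and let $0<\delta<1$. For suitable $n$ and $m$ there are $C^r$ data, with all $d_i=1$ and with* (I) *holding everywhere, such that $\dim S>2-\delta$ if $k=2$, and $S$ has nonempty interior if $k\ge3$.*

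We need two lemmas. Write $z=(x,y)$ and $\|z\|=\max\{|x|,|y|\}$. Interpolation conditions like those of the first lemma are studied in [10]; we include a proof.

LEMMA 2. *Let $f$ be continuous on a compact set $Z\subset\mathbb R^P\times\mathbb R^P$, and let $g,h:Z\to\mathbb R^P$ have norms at most $\Lambda$. Suppose that*
$$f(z')+g(z')^t(x-x')\le f(z)+h(z)^t(y'-y)\qquad(z,z'\in Z). \tag{4}$$
*Then $f$ has a convex–concave extension to the whole space which is $\Lambda$-Lipschitz in each argument.*

PROOF. First let $Z=\{z_a\}$ be finite, and put $K_{ab}=f(z_a)+h(z_a)^t(y_b-y_a)$. With $\mu$ and $\nu$ ranging over probability vectors, define
$$T(x,y)=\min_\mu\max_\nu\Bigl[\sum_{a,b}\mu_a\nu_bK_{ab}+\Lambda\Bigl|x-\sum_a\mu_ax_a\Bigr|-\Lambda\Bigl|y-\sum_b\nu_by_b\Bigr|\Bigr].$$
The bracket is convex in $(x,\mu)$ and concave in $(y,\nu)$. Thus $T$ is convex in $x$, and exchanging min and max by the minimax theorem shows that it is concave in $y$. The Lipschitz bound is clear.

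Taking $\mu$ concentrated at $a$ gives $T(z_a)\le f(z_a)$. Taking $\nu$ concentrated at $a$ and using (4) gives the reverse inequality.

For general $Z$, use increasing finite subsets with dense union and apply the Arzelà–Ascoli theorem. ∎

Fix $r$ and $\delta$. For a large integer $\ell$ put
$$N=2^\ell,\qquad M=\ell^{10},\qquad\beta=N^{-1-\delta},\qquad P=\ell^6+1.$$
Write points of $\mathbb R^P$ as $x=(x_0,\bar x)$ with $x_0\in\mathbb R$, and let
$$F(x,y)=x_0+y_0+\bar x^t\bar y,\qquad D=\{z:\|z\|<3\ell\}.$$
Let $[i]\in\{0,\dots,M-1\}$ denote the residue of $i$ modulo $M$.

LEMMA 3. *For all sufficiently large $\ell$ there is a bounded convex–concave $C^r$ function $G$ on $D$ with the following property. To each sequence $J=(i_1,i_2,\dots)$ in $\{0,\dots,N-1\}$ there correspond $z_J\in D$ and $\sigma_J\ge0$ such that*
$$\nabla(G+\sigma_JF)(z_J)=0,\qquad F(z_J)=\varphi_1,\qquad G(z_J)=\sum_{j\ge1}\beta^{j-1}i_j(1-\varphi_j), \tag{5}$$
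*where $\varphi_j=\frac18\sum_{h\ge1}[i_{j+h-1}]M^{-h}\in[0,\frac18]$.*

PROOF. We build a function with $N$ prescribed pieces and insert a small copy of it into each piece. The losses in doing so are powers of $\ell$, which are negligible against $N^\delta$.

*Step 1: the centres.* There are unit vectors $\xi_\alpha\in\mathbb R^{P-1}$, indexed by the binary strings of length less than $\ell$, whose pairwise inner products have modulus at most $1/(16\ell^2)$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the probability of failure by $2\cdot4^\ell\exp(-\ell^2/512)<1$.

Regard $0\le i<N$ as a string of $\ell$ bits. We use a device familiar from communication complexity: $i<j$ exactly when there is a string $\alpha$ such that $i$ begins with $\alpha0$ and $j$ begins with $\alpha1$, and this $\alpha$ is unique. Put
$$u_i=2\sum_{\alpha:\ i\text{ begins with }\alpha0}\xi_\alpha,\qquad v_i=\sum_{\alpha:\ i\text{ begins with }\alpha1}\xi_\alpha.$$
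Then $|u_i|\le2\ell$ and $|v_i|\le\ell$. Moreover $u_i^tv_j$ is within $\frac18$ of $2$ if $i<j$, and within $\frac18$ of $0$ otherwise.

Let $f_i=[i]/(8M)$, and define $z^i=(x^i,y^i)$ by
$$x^i=(0,u_i),\qquad y^i=(f_i-u_i^tv_i,\ v_i).$$
Thus $F(x^i,y^j)=f_j+u_i^tv_j-u_j^tv_j$ is within $\frac38$ of $2$ or $0$, according as $i<j$ or $i\ge j$.

Put $s=\ell^{-2}$ and $Z_i=\{z:\|z-z^i\|\le6s\}\subset D$. Since $|\nabla F|=O(\ell)$ on $D$, for $z\in Z_i$ and $z'\in Z_j$ we have
$$F(x,y')\ge\tfrac32\quad(i<j),\qquad F(x,y')\le\tfrac12\quad(i\ge j). \tag{6}$$
In particular the sets $Z_i$ are disjoint.

*Step 2: the basic function.* Put $\kappa(x)=(\max\{|x|^2-4,0\})^3$ and
$$R(x,y)=\kappa(x)(37-|y|^2)-\kappa(y)(37-|x|^2).$$
Then $\nabla_{xx}R=(37-|y|^2)\nabla^2\kappa(x)+2\kappa(y)I$, and there is a symmetric formula for $-\nabla_{yy}R$. So $R$ is convex–concave for $\|z\|\le6$, and vanishes for $\|z\|\le2$. For $3\le\|z\|\le6$ it satisfies $\nabla_{xx}R\succeq I$ and $\nabla_{yy}R\preceq-I$.

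On $Z_i$ define
$$f(z)=i\,(1-F(z))+s^2R((z-z^i)/s),\qquad g=\nabla_xf,\qquad h=\nabla_yf.$$
For two points of the same $Z_i$, (4) follows by comparing both sides with $f(x,y')$. Now let $z\in Z_i$ and $z'\in Z_j$ with $i\ne j$. Since $F$ is affine in each argument, the right side of (4) exceeds the left by
$$(j-i)\bigl(F(x,y')-1\bigr)+O(s^2+s\ell),$$
with an absolute implied constant. By (6) this is positive for large $\ell$. Lemma 2 therefore extends $f$ from $\bigcup Z_i$, with $\Lambda=O(N\ell)$.

Convolve the extension with a product of $2P$ copies of a fixed smooth even probability density, rescaled to $[-s/P,s/P]$. The result $T$ is smooth and convex–concave. This convolution leaves $F$ unchanged, so
$$T=i(1-F)\quad\text{where }\|z-z^i\|\le s, \tag{7}$$
$$\nabla_{xx}T\succeq I,\quad\nabla_{yy}T\preceq-I\quad\text{where }4s\le\|z-z^i\|\le5s. \tag{8}$$

Let $D'=\{z:\|z\|\le\ell^{10}\}$, and let $\|\cdot\|_r$ be the largest modulus on $D'$ of a partial derivative of order at most $r$. The extension vanishes at $z^0$, so it is $O(N\ell^{11})$ near $D'$. Differentiating the kernel gives
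$$\|T\|_r\le N\ell^c,$$
where $c$ depends only on $r$.

*Step 3: insertion of copies.* Put $\lambda=\ell^{-5}$, so that $\lambda^2=1/M$, and define
$$\Phi_i(x,y)=\Bigl(x^i+(\lambda^2x_0-\lambda v_i^t\bar x,\ \lambda\bar x),\ \ y^i+(\lambda^2y_0-\lambda u_i^t\bar y,\ \lambda\bar y)\Bigr).$$
Direct expansion gives
$$F\circ\Phi_i=f_i+F/M. \tag{9}$$
The linear part of $\Phi_i$ has norm $O(\ell^{-4})$, and its inverse has norm $O(\ell^{11})$. Hence $\Phi_i$ is a contraction taking $\overline D$ into $\{\|z-z^i\|<s\}$, and $\Phi_i^{-1}(Z_i)$ lies in the interior of $D'$. Since $\Phi_i$ acts affinely on $x$ and on $y$ separately, composition with $\Phi_i^{-1}$ preserves convex–concavity.

Fix a smooth function $\theta$ equal to $1$ on $(-\infty,16]$ and to $0$ on $[25,\infty)$. Put
$$\chi_i(z)=\theta(|x-x^i|^2/s^2)\,\theta(|y-y^i|^2/s^2),\qquad\mathcal A\psi=\sum_i\chi_i\cdot(\psi\circ\Phi_i^{-1}).$$
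The summands have disjoint supports. After increasing $c$, the chain and product rules give $\|\mathcal A\psi\|_r\le\ell^c\|\psi\|_r$.

Define $G_0=T$ and $G_{j+1}=T+\beta\mathcal AG_j$. For large $\ell$ we have $\beta\ell^c\le\frac12$. Thus $G_j$ converges in $C^r(D')$ to a function $G=T+\beta\mathcal AG$, and
$$\|G_j\|_r\le2N\ell^c,\qquad\|\beta\mathcal AG_j\|_r\le2N^{-\delta}\ell^{2c}<1/P. \tag{10}$$

Suppose that $G_j$ is convex–concave. We check the two diagonal Hessian blocks of $G_{j+1}$. Where $\|z-z^i\|<4s$, we have $G_{j+1}=T+\beta G_j\circ\Phi_i^{-1}$, so they have the required signs. Where $4s\le\|z-z^i\|\le5s$, the blocks of $\beta\mathcal AG_j$ have operator norm less than $1$ by (10), and (8) gives the required signs. Elsewhere $G_{j+1}=T$. By induction every $G_j$ is convex–concave on $D'$, and so is $G$.

*Step 4: the stationary points.* By (7),
$$G\circ\Phi_i=i\,(1-F\circ\Phi_i)+\beta G\quad\text{on }D. \tag{11}$$
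We may assume that $\beta M\le\frac12$. Put
$$z_J=\lim_{j\to\infty}\Phi_{i_1}\circ\dots\circ\Phi_{i_j}(0),\qquad\sigma_J=\sum_{j\ge1}i_j(\beta M)^{j-1}\le2N.$$
If $J'=(i_2,i_3,\dots)$, then $z_J=\Phi_{i_1}(z_{J'})\in D$. Iterating (9) and (11) gives the two values in (5).

Since $\sigma_J=i_1+\beta M\sigma_{J'}$, the same identities give
$$(G+\sigma_JF)\circ\Phi_{i_1}=\text{constant}+\beta(G+\sigma_{J'}F)\quad\text{on }D.$$
The finite number $\Gamma=\sup_J|\nabla(G+\sigma_JF)(z_J)|$ therefore satisfies $\Gamma\le O(\beta\ell^{11})\,\Gamma$. Hence $\Gamma=0$ for large $\ell$. ∎

PROOF OF THEOREM 4. Put $b=\sqrt\beta$. Take variables $\zeta_1,\dots,\zeta_{k-1}\in D$, each with an $x$ part and a $y$ part, and one further $y$ variable $y_*\in(-1,1)$. Define
$$n_i=c_0+F(\zeta_i)\quad(i<k),\qquad n_k=c_0-\exp y_*+\sum_{i<k}b^{i-1}(G-F)(\zeta_i),$$
with all $d_i=1$ and with $c_0$ so large that all $n_i\ge1$. Translate each copy of $D$ into the open positive orthant. These are $C^r$ data. Condition (I) holds because $\partial F/\partial y_0=1$ and only $n_k$ involves $y_*$.

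For any sequences $J_1,\dots,J_{k-1}$, take $\zeta_i=z_{J_i}$, $y_*=0$ and $\omega_i/\omega_k=b^{i-1}(1+\sigma_{J_i})$. By (5) the derivatives of $L$ in all the $\zeta_i$ vanish, while $\partial L/\partial y_*<0$. So this is a common point. It follows that $S$ contains an invertible affine image of the set $\Sigma$ of all vectors
$$\bigl(F(z_{J_1}),\dots,F(z_{J_{k-1}}),\,t\bigr),\qquad t=\sum_{i<k}b^{i-1}G(z_{J_i}).$$

Given $\varphi\in[0,\frac18]$, choose the residues $[i_j]$ so that $F(z_J)=\varphi$. This fixes every $\varphi_j$. We may still take $i_j=[i_j]+Mm_j$ with arbitrary digits $0\le m_j<Q$, where $Q=\lfloor N/M\rfloor$. Then
$$G(z_J)=h+M\sum_{j\ge1}\beta^{j-1}c_jm_j, \tag{12}$$
where $h\in[0,2M]$ and $c_j\in[\frac78,1]$ do not depend on these digits.

Let $k=2$. Since $Q\beta\le N^{-\delta}$, two sums $\sum\beta^{j-1}c_jm_j$ whose digits first differ in place $j$ are at least $\beta^{j-1}/2$ apart. By the mass distribution principle, the section of $\Sigma$ over each $\varphi\in[0,\frac18]$ has dimension at least $\log Q/\log(1/\beta)$. As $\ell\to\infty$ this tends to $1/(1+\delta)>1-\delta$. Hence $\dim S>2-\delta$ for large $\ell$.

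Let $k\ge3$, and prescribe the first $k-1$ coordinates in $[0,\frac18]$. Set the free digits to zero except in $J_1$ and $J_2$, and interlace the digits of those two sequences. By (12),
$$t=h'+M\sum_{j\ge0}w_jm_j',\qquad0\le h'\le4M,\qquad\tfrac78b^j\le w_j\le b^j,$$
with arbitrary digits $0\le m'_j<Q$. Since $\delta<1$, we have $Qb\to\infty$. So for large $\ell$, $Qw_0>5$ and $w_j\le Qw_{j+1}$ for all $j$. The greedy algorithm then writes every number of $[0,5]$ as $\sum w_jm_j'$. Therefore
$$\Sigma\supset[0,\tfrac18]^{k-1}\times[4M,5M].\qquad∎$$

COROLLARY. *Already for $k=2$, the local estimate* (1) *fails for every $\gamma>2$ with some $C^2$ data satisfying* (H) *and* (I) *at all common points. Without* (H), *it fails for every $\gamma>1$ and every finite $r\ge2$ with some $C^r$ data.*

PROOF. If (1) held near every common point, Lemma 1 would give $\dim S\le1+1/\gamma$. For $\gamma>2$ this contradicts Theorem 3. For $\gamma>1$ it contradicts Theorem 4 with $\delta<1-1/\gamma$. ∎

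## 5. Special cases

(i) Suppose that $n_i=f_i(x)+y^th(x)$ and $d_i=g_i(x)$, as in [14, Section 4]. Then $\nabla_yL=h(x)$, so primal feasibility does not depend on $\omega$. Weak duality holds between any two common points, and $\dim S\le k-1$.

(ii) Suppose that all $d_i=1$, which gives the pair of [15]. Then $\dim S_H\le k-1$, so the denominators are essential in Theorem 3.

To see this we use Minty's parametrization [11]. Near a point satisfying (H), inequality (3) gives $\omega'^t(q'-q)\le C|\omega'-\omega|^2$. Adding the same inequality with the points exchanged gives $\Delta\omega^t\Delta q\le2C|\Delta\omega|^2$, where $\Delta$ denotes the difference between the two points. Let $\Pi$ be the projection on $e^\perp$ and put $\pi=\Pi q-3C\omega$. Then $\Delta\omega^t\Delta\pi\le-C|\Delta\omega|^2$, so
$$|\Delta\omega|\le|\Delta\pi|/C,\qquad|\Pi\Delta q|\le4|\Delta\pi|.$$
By Theorem 1, the component of $\Delta q$ along $e$ is also $O(|\Delta\pi|)$. Thus $q$ is locally a Lipschitz function of $\pi$, which ranges in an affine space of dimension $k-1$.

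(iii) Sard's theorem [13] states that the critical values of a $C^r$ map from an open subset of $\mathbb R^a$ to $\mathbb R^b$ are null when $r\ge\max\{1,a-b+1\}$. At a common point, $\sum\omega_id_i\nabla(n_i/d_i)$ vanishes along the face of the orthant containing that point in its relative interior. Hence $S$ is null for $C^r$ data with $r\ge n+m-k+1$. In Theorem 4 with $k\ge3$, the number of variables must therefore grow with $r$, and $r=\infty$ is impossible.

(iv) Suppose that $k\ge4$ and the data are $C^{k-1}$. Then the values of the common points at which both $\nabla_{xx}L$ and $\nabla_{yy}L$ are definite form a null set. The order $k-2$ in Theorem 3 is thus the largest possible integer.

Indeed, fix the set of vanishing coordinates and let $z$ denote the others. The system $\nabla_zL=0$ has a nonsingular Jacobian, since that symmetric matrix has one positive definite and one negative definite diagonal block. So it has a locally unique $C^{k-2}$ solution $z(\omega,q)$. The function $v(\omega,q)=L(z(\omega,q);\omega,q)$ has partial derivatives $n_i-q_id_i$ and $-\omega_id_i$, and is therefore $C^{k-1}$. For fixed $q^0$, the equation $v(\omega,q^0+te)=0$ locally defines a $C^{k-1}$ function $t(\omega)$ of $k-1$ variables. Common points give critical points of this function, and the theorems of Sard and Fubini complete the argument.
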